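# Bayesian prediction and information criteria in regression models of growing dimension with bounded predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yano and Komaki (2017) obtained the asymptotic Kullback–Leibler risk of Bayesian prediction of $M$ future observations from $N$ current ones, for a fixed dimension $d$ and local misspecification. We prove a finite-sample risk formula that allows any dimension, any fixed current and future designs, and misspecification that is not local. It applies to smooth regression models with bounded linear predictors, under a moment condition, quadratic growth of the divergence about an interior minimizer, and a regularity condition on the prior. The log-likelihood need not be concave. The error is at most a constant times the sum of the squared leverages, plus a prior term. For balanced designs with $M=O(N)$ this sum has order $d^2/N$, and an example attains that order. For sub-models of a correctly specified model, we also bound the bias and the mean absolute error of the criterion MSPIC. With comparable balanced designs and local misspecification, MSPIC remains asymptotically unbiased for $d^2=o(N)$, and this range cannot be enlarged.

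*Key words and phrases:* Bayesian prediction, Increasing dimension, Kullback–Leibler divergence, Leverage, Misspecification, Model selection.

## 1. Introduction

Let $x_1,\dots,x_{N+M}$ be independent with true densities $f_i^*$. We observe $x^{(N)}=(x_1,\dots,x_N)$ and predict $y^{(M)}=(x_{N+1},\dots,x_{N+M})$ with the model

$$p_\theta(x^{(N)})=\prod_{i\le N}f_i(x_i;Z_i\theta),\qquad q_\theta(y^{(M)})=\prod_{i>N}f_i(x_i;Z_i\theta),\qquad \theta\in\Theta\subset\mathbb R^d .$$

Each $Z_i$ is a known $k\times d$ matrix. The number $k$ is fixed, whereas $d$ may be large.

Logistic regression, Poisson regression and regression with Cauchy errors have $k=1$. Normal regression with unknown variance has $k=2$. A general parametric model of fixed dimension corresponds to $k=d$ and $Z_i=I_d$.

For a prior density $\pi$, the Bayesian predictive distribution and its Kullback–Leibler risk are

$$q_\pi(y^{(M)}|x^{(N)})=\frac{\int q_\theta(y^{(M)})p_\theta(x^{(N)})\pi(\theta)\,d\theta}{\int p_\theta(x^{(N)})\pi(\theta)\,d\theta},\qquad R(q_\pi)=E\log\frac{\prod_{i>N}f_i^*(x_i)}{q_\pi(y^{(M)}|x^{(N)})}.$$

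Komaki (2015) studied this risk for $M=1$. Yano and Komaki (2017) evaluated it up to $o(1)$ when $M$ is proportional to $N$, $d$ is fixed, and the truth is within $O(N^{-1/2})$ of the model. They left the high-dimensional theory open.

First, we give a formula for $R(q_\pi)$ whose error depends on the design only through its leverages, under conditions (A1)–(A3) below. The problem amounts to evaluating expected log marginal likelihoods. Clarke and Barron (1990) did this in fixed dimension, and Clarke and Ghosal (2010) treated the related mutual information in exponential families of increasing dimension. High-dimensional Laplace approximations have been studied by Barber, Drton and Tan (2016), Bhattacharya and Pati (2020), Spokoiny (2022), Katsevich (2024), and Katsevich and Katsevich (2026). The last of these is the sharpest known to us, and Remark 3 compares it with our bound. Leverage conditions for estimation go back to Huber (1973) and Mammen (1989).

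Second, we consider sub-models of a correctly specified model, under the further conditions (B1) and (B2). We extend to growing dimension the risk formulas of Yano and Komaki (2017) and their result on the bias of the multistep predictive information criterion (MSPIC). We also give conditions under which the ratio of MSPIC to its target tends to one.

Section 2 contains the risk formulas, and Section 3 treats the criterion. Section 4 shows by an example that the dependence on the dimension is sharp. Section 5 discusses limitations.

## 2. Bayesian predictive distributions when the dimension grows

Let $\Theta$ be closed, and let the prior be a probability density on $\Theta$ of the form

$$\pi(\theta)\propto\exp\{\psi(\theta)-\theta^\top\Lambda\theta/2\},$$

where $\Lambda$ is positive semidefinite and may be zero. For $n\in\{N,N+M\}$ put

$$\Gamma_n=\Lambda+\sum_{i\le n}Z_i^\top Z_i,\qquad \|v\|_n^2=v^\top\Gamma_nv,\qquad K_n(\theta)=\sum_{i\le n}E\log\frac{f_i^*(x_i)}{f_i(x_i;Z_i\theta)}+\frac12\theta^\top\Lambda\theta .$$

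We assume that $\Gamma_N$ is positive definite. The leverages and their sum of squares are

$$h_i=\operatorname{tr}(Z_i\Gamma_N^{-1}Z_i^\top),\qquad H=\sum_{i=1}^{N+M}h_i^2 .$$

If $\Lambda=0$, then $\sum_{i\le N}h_i=d$. We call a sequence of designs balanced if $\max_ih_i=O(d/N)$. For balanced designs with $M=O(N)$ we have $H=O(d^2/N)$.

Fix $\kappa\ge1$ and let $\mathcal B=\{v:\max_{i\le N+M}|Z_iv|\le1/\kappa\}$. We use three conditions.

**(A1)** $|Z_i(\theta-\theta')|\le\kappa$ for all $i$ and $\theta,\theta'\in\Theta$. There are functions $\ell_i(x,\eta)$, of class $C^4$ in $\eta\in\mathbb R^k$, with $\ell_i(x,Z_i\theta)=\log f_i(x;Z_i\theta)$ for $\theta\in\Theta+\mathcal B$. The $\eta$-derivatives of $\ell_i(x_i,\eta)$ of orders one to four are bounded in norm by $B_i=B_i(x_i)\ge1$, and $EB_i^8\le\kappa$.

**(A2)** For $n\in\{N,N+M\}$ there is $\theta_n$ with $\theta_n+\mathcal B\subset\Theta$, $K_n(\theta_n)<\infty$, and

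$$K_n(\theta)-K_n(\theta_n)\ge\kappa^{-1}\|\theta-\theta_n\|_n^2\qquad(\theta\in\Theta+\mathcal B).$$

**(A3)** There is $\omega\ge0$ such that, for both values of $n$, $\nabla\psi(\theta_n)^\top\Gamma_N^{-1}\nabla\psi(\theta_n)\le\omega d$ and

$$|\psi(\theta)-\psi(\theta_n)-\nabla\psi(\theta_n)^\top(\theta-\theta_n)|\le\omega\|\theta-\theta_n\|_N^2\qquad(\theta\in\Theta).$$

Let $J_n=\nabla^2K_n(\theta_n)$ and $V_n=\sum_{i\le n}Z_i^\top\operatorname{Cov}\{\nabla\ell_i(x_i,Z_i\theta_n)\}Z_i$, and define

$$F_n=K_n(\theta_n)-\psi(\theta_n)+\frac12\log\det J_n-\frac12\operatorname{tr}(J_n^{-1}V_n).$$

**Theorem 1.** *There are $C,\omega_0>0$, depending only on $k$ and $\kappa$, with the following property. If (A1)–(A3) hold with $\omega\le\omega_0$, then, for all $N$, $M$ and $d$,*

$$|R(q_\pi)-(F_{N+M}-F_N)|\le C(H+\omega d).\tag{2.1}$$

All three theorems of this paper are proved in the Appendix.

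**Remark 1.** The derivative bounds in (A1) need only be checked on a convex neighborhood, of fixed width, of the range of $Z_i\theta$. A smooth cutoff then extends $\ell_i$ to $\mathbb R^k$.

In logistic and Poisson regression with bounded predictors, the growth inequality in (A2) holds at an interior minimizer whatever the true distribution is. In a correctly specified model with $\Lambda=0$, it holds if the divergence of each observation is at least a constant times the squared error in $\eta$. This covers Cauchy and Student errors, whose log-likelihoods are not concave. The points $\theta_N$ and $\theta_{N+M}$ need not be close to each other.

**Remark 2.** Suppose that $\Theta$ is convex and $\Gamma_N\ge cNI$, and that $|\nabla\psi(\theta_n)|$ and $\sup\|\nabla^2\psi\|$ are $O(d)$. Then $\omega=O(d/N)$, and the prior term in (2.1) is $O(d^2/N)$. For a Gaussian prior restricted to $\Theta$ we may take $\psi=0$ and $\omega=0$. Then $d$ does not appear in the bound and may exceed $N$.

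**Remark 3.** Katsevich and Katsevich (2026, Theorem 3.1) expand $\log\int e^{-\lambda f}$ to any order $L$, with remainder $d^{L+1}/\lambda^L$ up to logarithms. They require this quantity to be small and the standardized derivatives of $f$ to have bounded operator norms. Where it applies, their higher-order expansion is more precise than a leading-order formula.

In a balanced design, however, the standardized third derivative of the log-likelihood can have norm of order $(d/N)^{1/2}$. Balance alone therefore provides only $\lambda\asymp N/d$. The leading-order remainder is then $d^3/N$, and every order requires $d^2=o(N)$. Bound (2.1) is $d^2/N$ for all balanced designs with $M=O(N)$, and it is $o(d)$ whenever $d=o(N)$. It also controls the expectation over all samples, as a risk calculation requires.

We now turn to the setting of Yano and Komaki (2017). Let $\Lambda=0$ and $f_i^*=f_i(\cdot\,;Z_i\theta^*)$. The sub-model is $\Theta_{\rm s}=\Theta\cap\mathcal L$, where $\mathcal L=\mathbb R^{d_{\rm s}}\times\{0\}$, and it has a prior $\pi_{\rm s}$. Let $I_i(\eta)$ be the Fisher information of $f_i(\cdot\,;\eta)$, and put

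$$g(\theta)=\sum_{i\le N}Z_i^\top I_i(Z_i\theta)Z_i,\qquad \tilde g(\theta)=\sum_{i>N}Z_i^\top I_i(Z_i\theta)Z_i .$$

From here on $\Gamma_n$, $h_i$ and $H$ refer to the full model.

**(B1)** $\Theta$ is convex. The full model satisfies (A1) with $EB_i^{16}\le\kappa$, and (A2) with $\theta_N=\theta_{N+M}=\theta^*$. The sub-model satisfies (A2) and (A3) with $\omega\le\omega_0$. Its minimizers for $n=N$ and $n=N+M$ are denoted by $\theta^{(p)}$ and $\theta^{(r)}$.

**(B2)** $\Gamma_{N+M}\le\kappa\Gamma_N$, and $g(\theta)\ge\Gamma_N/\kappa$ on $\Theta$. Each $I_i$ and its first two derivatives are bounded by $\kappa$ on $Z_i\Theta$. At $\eta=Z_i\theta^*$ we have $E\nabla\ell_i=0$ and $\operatorname{Cov}\nabla\ell_i=-E\nabla^2\ell_i=I_i$.

For a $d\times d$ matrix $A$, let $A_{\rm s}$ be its leading $d_{\rm s}\times d_{\rm s}$ block, and let $A^-$ be $A_{\rm s}^{-1}$ padded with zeros to size $d\times d$. Define

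$$G(\theta,\theta')=\tilde g(\theta)-\tilde g(\theta)\{g(\theta')+\tilde g(\theta)\}^-\tilde g(\theta).$$

This equals $\{\tilde g(\theta)^{-1}+g(\theta')^-\}^{-1}$ when $\tilde g(\theta)$ is invertible, and it always satisfies

$$v^\top G(\theta,\theta')v=\min_{a\in\mathcal L}\{a^\top g(\theta')a+(v-a)^\top\tilde g(\theta)(v-a)\}.\tag{2.2}$$

Omitted arguments are equal to $\theta^*$. We measure the misspecification of the sub-model by

$$\Delta=\theta^*-\theta^{(p)},\qquad \delta_i=|Z_i(\theta^*-\theta^{(p)})|+|Z_i(\theta^*-\theta^{(r)})|,\qquad b=\sum_{i=1}^{N+M}\delta_i^2,$$

and put

$$\mathcal E=H+\sqrt{bH}+\sum_{i=1}^{N+M}\delta_i^3+\omega(d+b)+\sqrt{\omega db}.$$

Let $\hat\theta\in\Theta$ and $\hat\theta_{\rm s}\in\Theta_{\rm s}$ be measurable maximizers of $p_\theta(x^{(N)})$.

**Theorem 2.** *Under (B1) and (B2), the Bayesian and plug-in predictive distributions of the sub-model have risks*

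$$R(q_{\pi_{\rm s}})=\frac12\Delta^\top G\Delta+\frac12\log\frac{\det(g_{\rm s}+\tilde g_{\rm s})}{\det g_{\rm s}}+O(\mathcal E),\tag{2.3}$$

$$R(q_{\hat\theta_{\rm s}})=\frac12\Delta^\top\tilde g\Delta+\frac12\operatorname{tr}(g_{\rm s}^{-1}\tilde g_{\rm s})+O(\mathcal E).\tag{2.4}$$

*The implied constants depend only on $k$ and $\kappa$.*

**Remark 4.** Take $k=d$ fixed, $Z_i=I_d$, $M=O(N)$, a fixed smooth positive prior, and $\Delta=O(N^{-1/2})$. Then $\mathcal E=O(N^{-1/2})$. Under our regularity conditions, (2.3) is thus Theorem 1 of Yano and Komaki (2017), with a rate. Their local parameter is $\sqrt N\Delta$, since their base point is identified with $\theta^{(p)}$ in equation (3) of their appendix.

## 3. Information criteria when the dimension grows

Let $\hat\Delta=\hat\theta-\hat\theta_{\rm s}$ and $\hat G=G(\hat\theta,\hat\theta_{\rm s})$. The criterion of Yano and Komaki (2017) is $\mathrm{MSPIC}=2\hat R$, where

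$$2\hat R=\hat\Delta^\top\hat G\hat\Delta+\operatorname{tr}\big[\hat G\{g(\hat\theta_{\rm s})^--g(\hat\theta)^{-1}\}\big]+\log\frac{\det\{g_{\rm s}(\hat\theta_{\rm s})+\tilde g_{\rm s}(\hat\theta_{\rm s})\}}{\det g_{\rm s}(\hat\theta_{\rm s})}.\tag{3.1}$$

**Theorem 3.** *Under (B1) and (B2), with $C$ depending only on $k$ and $\kappa$,*

$$|E\hat R-R(q_{\pi_{\rm s}})|\le C\mathcal E,\qquad E|\hat R-R(q_{\pi_{\rm s}})|\le C\big\{\mathcal E+\sqrt{(d+b)(1+H)}\big\}.$$

**Corollary 1.** *Consider a sequence of problems satisfying (B1) and (B2) with $k$ and $\kappa$ fixed.*

*(i) Suppose that $\inf_{\theta\in\Theta_{\rm s}}\|\theta-\theta^*\|_N=O(1)$, $H\to0$ and $\omega d\to0$. Then the errors in (2.3) and (2.4) tend to zero, and $\hat R$ is asymptotically unbiased.*

*(ii) Suppose that $\max_ih_i$, $\max_i\delta_i$ and $\omega$ tend to zero, that $\tilde g\ge\Gamma_N/\kappa$, and that $d_{\rm s}\ge d/\kappa$. Then the relative errors in (2.3) and (2.4) tend to zero. If also $d\to\infty$, then $\hat R/R(q_{\pi_{\rm s}})\to1$ in $L^1$.*

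*Proof.* By (A1), (A2) and (B2), both $K_N(\theta)$ and $K_{N+M}(\theta)$ lie between constant multiples of $\|\theta-\theta^*\|_N^2$ on $\Theta$. The points $\theta^{(p)}$ and $\theta^{(r)}$ minimize them over $\Theta_{\rm s}$. Hence

$$b\le C\inf_{\theta\in\Theta_{\rm s}}\|\theta-\theta^*\|_N^2\le C\|\Delta\|_N^2 .$$

In case (i), $b=O(1)$ and $\delta_i\le2\sqrt{h_ib}$, so $\mathcal E\to0$. In case (ii), $\sum_ih_i\le\kappa d$ gives $H=o(d)$, so $\mathcal E=o(d+b)$. By (2.2) and the assumptions on $\tilde g$ and $d_{\rm s}$, the leading terms of (2.3) and (2.4) are at least a constant times $d+b$. Theorems 2 and 3 give the conclusions. □

**Remark 5.** For balanced designs, the leverage condition in (i) is $d^2=o(N)$, and that in (ii) is $d=o(N)$. Let $\lambda_j$ be the eigenvalues of $g_{\rm s}^{-1}\tilde g_{\rm s}$. Since $G\le\tilde g$, the leading term of (2.4) exceeds that of (2.3) by at least $\frac12\sum_j\{\lambda_j-\log(1+\lambda_j)\}$. In case (ii) with $b=O(d)$, Bayesian prediction therefore improves on plug-in prediction by at least a constant times $d$, eventually.

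## 4. An example attaining the bounds

Consider $d$ groups, each with $m$ current and $m$ future observations, so that $N=M=md$. The observations in group $j$ are exponential with rate $\exp(\theta^j)$, where $\theta^j$ is the $j$-th coordinate of $\theta$. Let $\theta^*=0$, let the prior be uniform on $\Theta=[-1,1]^d$, and let the sub-model be the full model.

All our conditions hold with an absolute constant $\kappa$. We have $\omega=b=0$, $h_i=d/N$ and $\mathcal E=H=2d^2/N$. The Fisher information is constant, so $F_{N+M}-F_N$, the leading term of (2.3), and $\hat R$ all equal $(d/2)\log2$.

**Proposition 1.** *In this example, uniformly in $d$ as $m\to\infty$,*

$$R(q_\pi)=\frac d2\log2+\frac{d^2}{12N}\{1+O(m^{-2})\}.$$

*Proof.* Consider one group. Let $Y$ be the sum of $m$ observations and let $Y'$ be an independent copy. The marginal density of the observations is $\frac12(m-1)!\,Y^{-m}w(Y)$, where $w(Y)=\Pr(Y/e\le Y'\le eY\mid Y)$.

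On the event $|\log(Y/m)|\le1/2$ we have $w(Y)\ge1-2e^{-cm}$, and the complementary event has probability at most $2e^{-cm}$. Bounding the gamma density from below gives $-\log w(Y)\le C\{m\log(m+1)+Y+m|\log Y|\}$ for all $Y$. By the Cauchy–Schwarz inequality, $E\{-\log w(Y)\}$ is exponentially small in $m$.

Up to this term, the divergence of the marginal density from the true density is

$$\log2-m-\log(m-1)!+mE\log Y=\log 2+\frac12\log\frac m{2\pi e}-\frac1{6m}+O(m^{-3}).$$

Here we used Stirling's series and $E\log Y=\log m-1/(2m)-1/(12m^2)+O(m^{-4})$. The risk is $d$ times the difference between the values at $2m$ and at $m$. □

The order $H$ in Theorem 1, in (2.3) and in the bias bound of Theorem 3 is therefore attained. Taking $m=d$ shows that Corollary 1(i) fails when $d^2\asymp N$. Taking $m$ large and fixed, with $d\to\infty$, shows that Corollary 1(ii) fails when $d\asymp N$.

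## 5. Discussion and Conclusion

Under (A1)–(A3), the sum of the squared leverages and the variation of the prior control the accuracy of the risk formula. Neither concavity nor a random design is needed. Under the conditions of Corollary 1 and for balanced designs, MSPIC is unbiased up to $o(1)$ when $d^2=o(N)$, and it is accurate in ratio when $d\to\infty$ with $d=o(N)$.

There are three limitations. The prior must be supported where the linear predictors are bounded. Theorem 1 holds for every $M$, but $H$ may exceed the risk when $M$ is much smaller or much larger than $N$. Theorem 3 concerns one sub-model at a time, and it does not bound the risk after selection among many candidates.

## Appendix

The proofs have three parts: bounds for sums of independent terms (Lemmas A1–A3), a global inequality for the log-likelihood with its consequence for the maximum likelihood estimator (Lemmas A4 and A5), and the evaluation of the risks.

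The constants $C,c>0$ depend only on $k$ and $\kappa$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\xi\sim\gamma$ be independent of the data. We use two published inequalities.

**(T)** (Talagrand, 1996) For every probability measure $\nu$ there is a coupling of $\xi\sim\gamma$ and $\xi'\sim\nu$ with $E|\xi-\xi'|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

**(S)** (Šidák, 1967) Every centered Gaussian vector $X$ satisfies $\Pr(\max_j|X_j|\le r)\ge\prod_j\Pr(|X_j|\le r)$.

The use of (T) to bound an exponential integral follows Bobkov and Götze (1999). The Gaussian smoothing in Lemma A2 is the PAC-Bayesian device used, for example, by Audibert and Catoni (2011).

Fix $n\in\{N,N+M\}$. Until the proof of Theorem 2, unmarked sums run over indices up to $n$. Conditions (A1) and (A2) give $\nabla K_n(\theta_n)=0$ and $c\Gamma_n\le J_n\le C\Gamma_n$. Put $W_i=Z_iJ_n^{-1/2}$. Then

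$$\|W_i\|_F^2\le Ch_i\ \ (i\le N+M),\qquad\sum_i|W_iv|^2\le C|v|^2,\qquad\Big|\sum_iW_i^\top v_i\Big|^2\le C\sum_i|v_i|^2.\tag{1}$$

The lemmas use the $h_i$ only as upper bounds, so they remain valid if the $h_i$ are enlarged.

Write $\theta=\theta_n+J_n^{-1/2}u$ and $\mathcal U=J_n^{1/2}(\Theta-\theta_n)$, and abbreviate $\ell_i(x_i,Z_i\theta_n+t)$ to $\ell_i(t)$. Define

$$\phi_i(t)=\ell_i(t)-\ell_i(0)-\nabla\ell_i(0)^\top t-\tfrac12t^\top\{E\nabla^2\ell_i(0)\}t,\qquad\Phi(u)=\sum_i\phi_i(W_iu),$$

$$S=\sum_iW_i^\top\{\nabla\ell_i(0)-E\nabla\ell_i(0)\},\qquad A_i=W_i^\top\nabla^2\phi_i(0)W_i,\qquad A=\sum_iA_i .$$

Then $\phi_i(0)=0$, $\nabla\phi_i(0)=0$ and $EA_i=0$. The derivatives of $\phi_i$ of orders two to four are bounded by $CB_i$. Since $\nabla K_n(\theta_n)=0$, the increment from $\theta_n$ to $\theta$ of the log-likelihood minus $\theta^\top\Lambda\theta/2$ is

$$L(u)=\tfrac12|S|^2-\tfrac12|u-S|^2+\Phi(u).\tag{2}$$

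We call $\zeta=\sum_j\zeta_j$ a *linear statistic* if $\zeta_j=Q_j^\top\sigma_j(x_j)$, where $E\sigma_j=0$, $|\sigma_j|\le CB_j$, and the nonrandom matrices $Q_j$ satisfy $\|Q_j\|_F^2\le Ch_j$ and $\sum_jQ_j^\top Q_j\le CI$. The vector $S$ is an example. Sums and bounded linear images of linear statistics are linear statistics, and $\operatorname{Cov}\zeta\le CI$.

Put $p_{ij}=\|W_iQ_j^\top\|_F$. Then $\sum_ip_{ij}^2\le Ch_j$ and $p_{ij}\le C(h_i+h_j)$, and

$$\sum_jp_{ij}^2\le Ch_i\ \ (i\le N+M),\qquad\sum_{i,j}p_{ij}^3\le CH.\tag{3}$$

**Lemma A1.** *Let $\zeta,\zeta',\zeta''$ be linear statistics. For $i\le n$, let $\tau_i$ be a trilinear form that depends only on $x_i$ and has norm at most $CB_i$. Then $E(B_i^2|W_i\zeta|^4)\le Ch_i^2$, and*

$$E|A\zeta|^2+|E\zeta'^\top A\zeta|+\sum_i|E\tau_i(W_i\zeta,W_i\zeta',W_i\zeta'')|\le CH .$$

*The same bounds hold when $\xi$ is added to each statistic.*

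*Proof.* Write $W_i\zeta=\alpha_i+\beta_i$ with $\alpha_i=W_i\zeta_i$, and use primes for the other two statistics. We have $|\alpha_i|\le CB_i\min(h_i,1)$. The vector $\beta_i$ is independent of $x_i$ and is a sum of independent centered vectors. Hence $E|\beta_i|^4\le C(\sum_jp_{ij}^2)^2\le Ch_i^2$, which proves the first bound.

Next, $A\zeta=\sum_iA_i\zeta_i+\sum_{i\ne j}A_i\zeta_j$. By (1), the first sum has second moment at most $C\sum_iE(B_i^2|\alpha_i|^2)\le CH$. In the second sum, terms with different unordered index pairs are orthogonal. Its second moment is therefore at most

$$2\sum_{i\ne j}E|A_i\zeta_j|^2\le C\sum_iE\|A_i\|_F^2\le CH.$$

Independence and centering also give $E\zeta'^\top A\zeta=\sum_iE\alpha_i'^\top\nabla^2\phi_i(0)\alpha_i=O(H)$.

Expand $\tau_i$ by trilinearity. Each term containing one of $\alpha_i,\alpha_i',\alpha_i''$ has expectation $O(h_i^2)$. Third moments of independent centered vectors add, so $|E\tau_i(\beta_i,\beta_i',\beta_i'')|\le C\sum_jp_{ij}p'_{ij}p''_{ij}$. Hölder's inequality and (3) give the last bound.

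When $\xi$ is added, include $W_i\xi$ in $\beta_i$. It has fourth moment $O(h_i^2)$ and zero third moments. Moreover, $E|A\xi|^2=\sum_iE\|A_i\|_F^2$ and $E\xi^\top A\xi=0$. □

Put $\lambda_l=1/\{2(l+1)^2\}$ for $l\ge0$, so that $\sum_l\lambda_l\le1$.

**Lemma A2.** *Let $\tilde B_i=\tilde B_i(x_i)\ge1$ satisfy $E\tilde B_i^8\le C$. Let $\rho_i(t)=\rho_i(x_i,t)$ satisfy $\rho_i(0)=0$ and $\nabla\rho_i(0)=0$, with continuous derivatives of orders zero to three bounded by $C\tilde B_i$. Then, for $0<\lambda\le1$,*

$$E\sup_{v\in\mathbb R^d}\Big\{\sum_i(\rho_i-E\rho_i)(W_iv)-\lambda|v|^2\Big\}\le C\lambda^{-5}H .$$

*Proof.* Suppose first that $E\rho_i\equiv0$ and that these derivatives are bounded by $\epsilon_i(x_i)\le1$. Then $|\rho_i(t)|\le\epsilon_i\min(1,|t|^2)$. For $0<\beta\le1$ let

$$X(u)=\sum_i\{\beta\rho_i(W_iu)-\beta^2(E\epsilon_i^2)\min(1,|W_iu|^4)\}.$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $Ee^{X(u)}\le1$. Thus $Y=\log E_\xi e^{X(\xi/\beta)}$ satisfies $EY\le0$. Translating $\xi$ by $\beta v$ and applying Jensen's inequality gives, for all $v$ simultaneously,

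$$E_\xi X(v+\xi/\beta)\le Y+\beta^2|v|^2/2 .$$

Let $\bar\rho_i(t)=E_\xi\rho_i(t+W_i\xi/\beta)$. Using $\min(1,|t+z|^4)\le4|t|^2+16|z|^4$ and (1), we obtain

$$\sum_i\bar\rho_i(W_iv)\le Y/\beta+C\beta|v|^2+C\beta^{-3}\sum_ih_i^2E\epsilon_i^2 .$$

The bound on the third derivative gives $|\nabla(\bar\rho_i-\rho_i)|\le C\epsilon_ih_i/\beta^2$. Therefore

$$\rho_i(t)\le\bar\rho_i(t)-\bar\rho_i(0)+\beta|t|^2+C\beta^{-5}\epsilon_i^2h_i^2 .$$

Note that $E\bar\rho_i(0)=0$. With $\beta=c\lambda$, the expected supremum is at most $C\lambda^{-5}\sum_ih_i^2E\epsilon_i^2$.

In the general case let $\Omega_{il}=\{2^l\le\tilde B_i<2^{l+1}\}$, which has probability at most $C2^{-8l}$. Then $\rho_i-E\rho_i=\sum_l\rho_{il}$, where $\rho_{il}=\rho_i1_{\Omega_{il}}-E(\rho_i1_{\Omega_{il}})$. The first case applies to $\rho_{il}/(C2^l)$ with $\epsilon_i=\{1_{\Omega_{il}}+\Pr(\Omega_{il})\}/2$, for which $E\epsilon_i^2\le\Pr(\Omega_{il})$. It gives

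$$E\sup_v\Big\{\sum_i\rho_{il}(W_iv)-\lambda\lambda_l|v|^2\Big\}\le C2^{6l}(\lambda\lambda_l)^{-5}2^{-8l}H .$$

Summing over $l$ completes the proof. □

Let $\mathcal C$ be the set of $u$ such that every coordinate of every $W_iu$, $i\le N+M$, has absolute value at most $1/(2\kappa\sqrt k)$. This set is closed, convex and symmetric, and $2\mathcal C\subset J_n^{1/2}\mathcal B\subset\mathcal U$.

**Lemma A3.** *We have $-\log\gamma(\mathcal C)\le CH$. Every linear statistic $\zeta$ satisfies $E\operatorname{dist}(\zeta,\mathcal C)^2\le CH$.*

*Proof.* A centered normal variable $X$ with variance $v$ satisfies $-\log\Pr(|X|\le r)\le C(v/r^2)^2$. For small $v/r^2$ this follows from Markov's inequality, and for large $v/r^2$ the left side grows only logarithmically. By (S), every centered Gaussian vector $X$ in $\mathbb R^d$ therefore satisfies

$$-\log\Pr(X\in\lambda\mathcal C)\le C\lambda^{-4}\sum_{i\le N+M}(E|W_iX|^2)^2.\tag{4}$$

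Taking $X=\xi$ proves the first claim. Write $X=(\operatorname{Cov}X)^{1/2}\xi$, and apply (T) to the law of $\xi$ conditioned on $X\in\lambda\mathcal C$. This gives

$$E\operatorname{dist}(X,\lambda\mathcal C)^2\le-2\|\operatorname{Cov}X\|\log\Pr(X\in\lambda\mathcal C).\tag{5}$$

Define $\Omega_{jl}$ as before with $\tilde B_j=B_j$. Put $\sigma_{jl}=\sigma_j1_{\Omega_{jl}}-E(\sigma_j1_{\Omega_{jl}})$ and $\zeta^{(l)}=\sum_jQ_j^\top\sigma_{jl}$, so that $\zeta=\sum_l\zeta^{(l)}$. Take independent copies $\sigma'_{jl}$ and independent standard normal variables $z_j$, and let

$$X_l=\sqrt{\pi/2}\,\sum_jz_jQ_j^\top(\sigma_{jl}-\sigma'_{jl}).$$

The squared distance to a convex set is a convex function. Symmetrization and Jensen's inequality in the $|z_j|$ thus give $E\operatorname{dist}(\zeta^{(l)},\lambda_l\mathcal C)^2\le E\operatorname{dist}(X_l,\lambda_l\mathcal C)^2$.

Given the $\sigma_{jl}$ and $\sigma'_{jl}$, the vector $X_l$ is Gaussian with covariance at most $C4^lI$. The conditional mean of $|W_iX_l|^2$ is at most $C\sum_jp_{ij}^2|\sigma_{jl}-\sigma'_{jl}|^2$. By (3), the second moment of this quantity is at most $Ch_i^22^{-4l}$. Hence (4) and (5) yield

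$$E\operatorname{dist}(\zeta^{(l)},\lambda_l\mathcal C)^2\le C2^{-2l}\lambda_l^{-4}H .$$

Since $\operatorname{dist}(\zeta,\mathcal C)\le\sum_l\operatorname{dist}(\zeta^{(l)},\lambda_l\mathcal C)$, Minkowski's inequality finishes the proof. □

Let $S'$ be the projection of $S$ onto $\mathcal C$. Let $\xi'$ have the law $\gamma(\cdot\mid\mathcal C)$ and be coupled with $\xi$ as in (T), independently of the data. Let $(U,U')$ denote either $(S+\xi,S'+\xi')$ or $(S,S')$. In both cases Lemma A3 gives

$$U'\in2\mathcal C\subset\mathcal U,\qquad E|U-U'|^2\le CH.\tag{6}$$

The letter $T$ denotes nonnegative random variables with $ET\le CH$. They may change from line to line, and they do not depend on the points $v$ and $y$ below.

**Lemma A4.** *We have $|E\Phi(U)|\le CH$, $\Phi(U')\ge\Phi(U)-T$, and*

$$\Phi(y)-\tfrac12|y-U|^2\le\Phi(U)-c|y-U|^2+T\qquad\text{for all }y\in\mathcal U.\tag{7}$$

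*Proof.* Put $t_i=W_iU$. Taylor's theorem gives

$$\Phi(U)=\tfrac12U^\top AU+\tfrac16\sum_i\nabla^3\ell_i(0)[t_i,t_i,t_i]+O\Big(\sum_iB_i|t_i|^4\Big).$$

Together with (1), it also gives $|\nabla\Phi(U)-AU|^2\le C\sum_iB_i^2|t_i|^4$. By Lemma A1,

$$|E\Phi(U)|+E|\nabla\Phi(U)|^2\le CH.\tag{8}$$

Let $\chi(t)=1-e^{-|t|^2}$. Lemma A2 with $\rho_i=B_i\chi$ and (1) show that

$$\sum_iB_i\chi(W_iv)\le C|v|^2+T\qquad\text{for all }v.\tag{9}$$

Fix $0<\varepsilon<1$. For $y\in\mathcal U$ put $z_i=W_i(y-U')$ and $e_i=W_i(U'-U)$. Then $|z_i|\le\kappa$ and $|t_i+e_i|\le1$. Consider

$$r_i=\phi_i(t_i+e_i+z_i)-\phi_i(t_i)-\nabla\phi_i(t_i)^\top(e_i+z_i)-\phi_i(z_i).$$

If $|t_i|>\varepsilon$, then $|r_i|\le CB_i(1+|t_i|)^2\le C_\varepsilon B_i|t_i|^4$.

If $|t_i|\le\varepsilon$, then $|e_i|\le2$. The integral form of the Taylor remainder gives

$$|\phi_i(t+w)-\phi_i(t)-\nabla\phi_i(t)^\top w-\phi_i(w)|\le CB_i|t||w|^2 .$$

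We also have $|\phi_i(e_i+z_i)-\phi_i(z_i)|\le CB_i|e_i|(|e_i|+|z_i|)$. Hence $|r_i|\le C\varepsilon B_i|z_i|^2+C_\varepsilon B_i|e_i|^2$.

On bounded sets $|t|^2\le C\chi(t)$, so in both cases

$$|r_i|\le C\varepsilon B_i\chi(z_i)+C_\varepsilon B_i\{\chi(e_i)+|t_i|^4\}.$$

Sum over $i$ and use (6), (9) and Lemma A1. Then use (8) and $|\nabla\Phi(U)^\top(y-U)|\le\varepsilon|y-U|^2+|\nabla\Phi(U)|^2/\varepsilon$. The result is

$$|\Phi(y)-\Phi(U)-\Phi(y-U')|\le C\varepsilon|y-U|^2+C_\varepsilon T.\tag{10}$$

Taking $y=U'$ proves the lower bound on $\Phi(U')$.

It remains to bound $\Phi(y-U')$. For nonrandom $v\in J_n^{1/2}(\Theta+\mathcal B-\theta_n)$, (2) and (A2) give

$$E\Phi(v)=\tfrac12|v|^2-\{K_n(\theta_n+J_n^{-1/2}v)-K_n(\theta_n)\}\le(\tfrac12-3c)|v|^2$$

for some $c\in(0,1/6)$. The point $y-U'$ belongs to this set. Apply Lemma A2, with $\lambda=c$, to $\phi_i$ multiplied by a fixed smooth cutoff that equals one on the ball of radius $\kappa$. That lemma is uniform in $v$, so

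$$\Phi(y-U')\le(\tfrac12-2c)|y-U'|^2+T .$$

Finally, $|y-U'|^2\le(1+\varepsilon)|y-U|^2+C_\varepsilon|U-U'|^2$. Substituting in (10) and choosing $\varepsilon$ small proves (7). □

**Lemma A5.** *Suppose that $n=N$, $\Lambda=0$, $\Theta$ is convex and $EB_i^{16}\le\kappa$. Let $\hat u$ maximize $L$ on $\mathcal U$, and put $e=\hat u-S$. Then $E|e|^2\le CH$, and $|E\zeta^\top e|\le CH$ for every linear statistic $\zeta$.*

*Proof.* Use Lemma A4 with $U=S$. By (2), the inequality $L(\hat u)\ge L(S')$ implies $c|e|^2\le|S-S'|^2/2+T$. This proves the first claim.

Put $t_i=W_iS$, $\hat t_i=W_i\hat u$ and $e_i=W_ie$. Since $|\hat t_i|\le\kappa$, we have $|e_i|^2\le C\{\chi(e_i)+|t_i|^4\}$ and $|\hat t_i|^4\le C(|t_i|^4+|e_i|^2)$. By Lemma A2 with $\tilde B_i=B_i^2$, inequality (9) also holds with $B_i^2$ in place of $B_i$. Therefore

$$E\sum_iB_i^2(|e_i|^2+|\hat t_i|^4)\le CH.\tag{11}$$

By (1), $|\nabla\Phi(\hat u)|^2\le C|AS|^2+C\sum_iB_i^2(|e_i|^2+|\hat t_i|^4)$. It follows that $\nabla L(\hat u)=\nabla\Phi(\hat u)-e$ has second moment $O(H)$.

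The maximizer may lie on the boundary, so $\nabla L(\hat u)$ need not vanish. Let $\zeta'$ be the projection of $\zeta$ onto $\mathcal C$. Both points $S'\pm\zeta'$ lie in the convex set $\mathcal U$, so $\nabla L(\hat u)^\top(S'\pm\zeta'-\hat u)\le0$. Thus

$$|\zeta^\top\nabla L(\hat u)|\le|\nabla L(\hat u)|\,(|\hat u-S'|+|\zeta-\zeta'|),$$

and the right side has expectation $O(H)$ by Lemma A3.

It remains to show that $E\zeta^\top\nabla\Phi(\hat u)=O(H)$. By Taylor's theorem and Young's inequality, $\zeta^\top\nabla\Phi(\hat u)$ differs from

$$\zeta^\top AS+\tfrac12\sum_i\nabla^3\ell_i(0)[W_i\zeta,t_i,t_i]$$

by at most $|A\zeta||e|+C\sum_iB_i(|e_i|^2+|W_i\zeta|^4+|t_i|^4+|\hat t_i|^4)$. Both expressions have expectation $O(H)$, by Lemma A1 and (11). □

*Proof of Theorem 1.* Let $D_n$ be the Kullback–Leibler divergence from the true density of $(x_1,\dots,x_n)$ to its marginal density under $\pi$. As in Yano and Komaki (2017), we start from $R(q_\pi)=D_{N+M}-D_N$.

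Put $\tilde\psi(u)=\psi(\theta_n+J_n^{-1/2}u)-\psi(\theta_n)$ and take $(U,U')=(S+\xi,S'+\xi')$. By (2) and $E|S|^2=\operatorname{tr}(J_n^{-1}V_n)$,

$$D_n=F_n+c_\pi-E\log\Xi,\qquad\Xi=E_\xi\big[1_{\mathcal U}(U)\exp\{\Phi(U)+\tilde\psi(U)\}\big],$$

where the real number $c_\pi$ does not depend on $n$. It suffices to prove $|E\log\Xi|\le C(H+\omega d)$. By (A3), there is a nonrandom vector $a$ with $|a|^2\le C\omega d$ and $|\tilde\psi(y)-a^\top y|\le C\omega|y|^2$ on $\mathcal U$.

For the upper bound, fix the data and let $\nu$ be the posterior distribution of $u$. Then

$$\log\Xi=\int(\Phi+\tilde\psi)\,d\nu-\mathrm{KL}(\nu\|\mathcal N(S,I)).$$

These terms are finite when $\omega_0$ is small, because $\Phi$ is bounded on $\mathcal U$. By (T),

$$\log\Xi\le E_\xi\sup_{y\in\mathcal U}\{\Phi(y)+\tilde\psi(y)-\tfrac12|y-U|^2\}.$$

For small $\omega_0$ we have $\tilde\psi(y)\le a^\top U+c|y-U|^2+C(|a|^2+\omega|U|^2)$, with the constant $c$ of (7). The supremum is therefore at most $\Phi(U)+a^\top U+T+C(|a|^2+\omega|U|^2)$. Since $EU=0$ and $E|U|^2\le Cd$, Lemma A4 gives $E\log\Xi\le C(H+\omega d)$.

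For the lower bound, let $\nu'$ be the law of $U'$ given the data. It is supported on $\mathcal U$. The symmetry of $\mathcal C$ gives $E\xi'=0$, and hence

$$\mathrm{KL}(\nu'\|\mathcal N(S,I))=-\log\gamma(\mathcal C)+\tfrac12|S-S'|^2 .$$

By Jensen's inequality and Lemma A3, $E\log\Xi\ge E\Phi(U')+E\tilde\psi(U')-CH$. Lemma A4 gives $E\Phi(U')\ge-CH$. Also,

$$\tilde\psi(U')\ge a^\top U-|a|^2-|U-U'|^2-C\omega|U'|^2,$$

so (6) gives $E\tilde\psi(U')\ge-C(H+\omega d)$. □

*Proof of Theorem 2.* Unmarked sums now run over $i\le N+M$. After a linear change of parameter that preserves $\mathcal L$, we may assume $\Gamma_N=I$. Then $\|Z_i\|_F^2=h_i$ and $\sum_ih_i\le\kappa d$, and the leverages of the sub-model are at most $h_i$. By (B2), inequalities (1) hold for the $Z_i$. Consequently, so do the fourth-moment and trilinear bounds of Lemma A1. We also have $\delta_i\le2\kappa$ and $\sum_ih_i\delta_i\le\sqrt{bH}$.

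First we prove (2.3), by applying Theorem 1 to the sub-model. Put $\alpha=\theta^{(r)}-\theta^{(p)}$. Each of $|Z_i\Delta|$, $|Z_i\alpha|$ and $|Z_i(\Delta-\alpha)|$ is at most $\delta_i$. In particular, $|\Delta|^2\le b$ and $|\alpha|^2\le b$. Let

$$Q(a)=a^\top ga+(\Delta-a)^\top\tilde g(\Delta-a),\qquad P=(g+\tilde g)^-\tilde g .$$

The function $Q$ has its minimum $\Delta^\top G\Delta$ over $\mathcal L$ at $P\Delta$. Taylor expansion about $\theta^*$ gives

$$2\{K_{N+M}(\theta^{(r)})-K_N(\theta^{(p)})\}=Q(\alpha)-2\alpha^\top g\Delta+O\Big(\sum_i\delta_i^3\Big).$$

The stationarity of $\theta^{(p)}$ and $\theta^{(r)}$ gives, for $a\in\mathcal L$,

$$|a^\top g\Delta|+|a^\top(g+\tilde g)(\Delta-\alpha)|\le C\sum_i|Z_ia|\delta_i^2 .$$

Taking $a=\alpha$ shows that $\alpha^\top g\Delta=O(\mathcal E)$. Since $\nabla Q(\alpha)=2\{g\Delta-(g+\tilde g)(\Delta-\alpha)\}$, the projection of this gradient onto $\mathcal L$ has squared norm at most $C\sum_i\delta_i^4$. The Hessian of $Q$ lies between $cI$ and $CI$. Hence

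$$|\alpha-P\Delta|^2\le C\mathcal E,\qquad Q(\alpha)=\Delta^\top G\Delta+O(\mathcal E).\tag{12}$$

By (A1) and (B2), the matrices $J_N,V_N$ of the sub-model differ from $g_{\rm s}$ by blocks of matrices of the form $\sum_iZ_i^\top O(\delta_i)Z_i$. The same holds for $J_{N+M},V_{N+M}$ and $g_{\rm s}+\tilde g_{\rm s}$. Such differences have trace norm at most $C\sum_ih_i\delta_i\le C\mathcal E$. The matrices $J_n$ and $g_{\rm s}$ are at least $cI$. Thus both traces $\operatorname{tr}(J_n^{-1}V_n)$ equal $d_{\rm s}+O(\mathcal E)$, and the log-determinants agree with those in (2.3) up to $O(\mathcal E)$. Finally, (A3) gives $|\psi(\theta^{(r)})-\psi(\theta^{(p)})|\le\sqrt{\omega db}+\omega b$. This proves (2.3).

Second, we collect some properties of the estimators. Lemma A5, applied to each of the two models, gives

$$\hat\theta=\theta^*+\zeta_{\rm f}+e_{\rm f},\qquad\hat\theta_{\rm s}=\theta^{(p)}+\zeta_{\rm s}+e_{\rm s}.$$

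Here $\zeta_{\rm f}$ is $g^{-1}$ times the score of $x^{(N)}$ at $\theta^*$, and $\zeta_{\rm s}\in\mathcal L$ is $J_N^{-1}$ times the centered sub-model score at $\theta^{(p)}$. For $e\in\{e_{\rm f},e_{\rm s}\}$ we have $E|e|^2=O(H)$, and $E\zeta^\top e=O(H)$ for every linear statistic $\zeta$ of $x^{(N)}$.

The cross-covariance of the scores at $\theta^*$ and $\theta^{(p)}$ also differs from $g$ by a matrix $\sum_iZ_i^\top O(\delta_i)Z_i$. Since $g^-gg^-=g^-$, we obtain, up to $O(\mathcal E)$ in trace norm,

$$\operatorname{Cov}\zeta_{\rm s}=g^-,\qquad\operatorname{Cov}(\zeta_{\rm f}-\zeta_{\rm s})=g^{-1}-g^- .$$

Expanding the quadratic forms and using $|\Delta|\,E|e|\le C\sqrt{bH}$ now gives

$$E(\hat\theta_{\rm s}-\theta^*)^\top\tilde g(\hat\theta_{\rm s}-\theta^*)=\Delta^\top\tilde g\Delta+\operatorname{tr}(\tilde gg^-)+O(\mathcal E),\tag{13}$$

$$E\hat\Delta^\top G\hat\Delta=\Delta^\top G\Delta+\operatorname{tr}\{G(g^{-1}-g^-)\}+O(\mathcal E).\tag{14}$$

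Call a family of random vectors $(Y_i)$ *regular* if $Y_i=Y_i^0+r_i$ and $Y_i^0=\mu_i+Z_i\zeta$, where $\mu_i$ is nonrandom with $|\mu_i|\le\delta_i$, $\zeta$ is a linear statistic, and $E\sum_i|r_i|^2\le C\mathcal E$. By the above and (12), the four families

$$X_i=Z_i(\hat\theta-\theta^*),\qquad X_i'=Z_i(\hat\theta_{\rm s}-\theta^*),\qquad Z_iP\hat\Delta,\qquad Z_i(I-P)\hat\Delta$$

are regular. Put $m_i=|X_i|+|X_i'|\le2\kappa$. A bounded regular family satisfies $|Y_i|^4\le C(|Y_i^0|^4+|r_i|^2)$. Lemma A1 therefore gives, for every regular family,

$$E\sum_i(|Y_i^0|^4+m_i^4)\le C\mathcal E.\tag{15}$$

For three regular families and bounded nonrandom trilinear forms $\tau_i$, we also have

$$\sum_i|E\tau_i(Y_i^0,Y_i'^0,Y_i''^0)|\le C\mathcal E,\qquad\sum_iE|\tau_i(Y_i^0,Y_i'^0,Y_i''^0)|\le C(\mathcal E+\sqrt{dH}).\tag{16}$$

In the first sum, the terms with zero, one, two and three random arguments contribute $O(\sum_i\delta_i^3)$, $0$, $O(\sum_ih_i\delta_i)$ and $O(H)$, respectively. The second bound uses $\sum_ih_i^{3/2}\le\sqrt{\kappa dH}$.

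Third, we prove (2.4). By Taylor expansion, the plug-in loss is

$$\tfrac12(\hat\theta_{\rm s}-\theta^*)^\top\tilde g(\hat\theta_{\rm s}-\theta^*)+\sum_{i>N}\tau_i(X_i',X_i',X_i')+O\Big(\sum_im_i^4\Big)$$

with bounded nonrandom $\tau_i$. Replacing $X_i'$ by $X_i'^0$ changes the $i$-th cubic term by at most $C(|X_i'-X_i'^0|^2+m_i^4+|X_i'^0|^4)$. Now (13), (15) and (16) give (2.4). □

*Proof of Theorem 3.* We keep the notation of the preceding proof. Call a random variable *negligible* if its mean is $O(\mathcal E)$ and its mean absolute value is $O(\mathcal E+\sqrt{dH})$. We show that evaluating all information matrices in (3.1) at $\theta^*$ changes $\hat R$ by a negligible amount.

First, consider the last two terms of (3.1). They form a smooth function of $g(\hat\theta)$, $\tilde g(\hat\theta)$, $g(\hat\theta_{\rm s})$ and $\tilde g(\hat\theta_{\rm s})$. Each of these differs from its value at $\theta^*$ by a matrix $\mathsf D=\sum_iZ_i^\top\mathsf D_iZ_i$, with the sum over $i\le N$ or over $i>N$. Here

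$$\mathsf D_i=\dot I_i[Y_i]+O(m_i^2),\qquad\|\mathsf D_i\|\le Cm_i,$$

where $Y_i$ is $X_i$ or $X_i'$ and $\dot I_i$ is the derivative of $I_i$ at $Z_i\theta^*$. Applying (1) to each column gives $\|\mathsf D\|_F^2\le C\sum_ih_im_i^2$.

On the segment between the true and the estimated matrices, all matrices and all inverses that occur have bounded operator norm, by (B2). The second derivative along this segment is a sum of boundedly many traces, each containing two factors of type $\mathsf D$. It is therefore $O(\sum_ih_im_i^2)$, which has mean $O(\mathcal E)$ by (15).

The first-order term is a sum of expressions $\operatorname{tr}(\mathsf C\mathsf D)$ with $\mathsf C$ nonrandom and $\|\mathsf C\|\le C$. Each equals $\sum_iv_i^\top Y_i+O(\sum_ih_im_i^2)$, with nonrandom $|v_i|\le Ch_i$. This is negligible, because $|EY_i|\le\delta_i+E|r_i|$ and $E|Y_i|\le\delta_i+C\sqrt{h_i}+E|r_i|$.

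Second, consider $\hat\Delta^\top\hat G\hat\Delta$. For $i\le N$ put $y_i=Z_iP\hat\Delta$ and $Y_i=X_i'$. For $i>N$ put $y_i=Z_i(I-P)\hat\Delta$ and $Y_i=X_i$. Let $\mathsf D_i=I_i(Z_i\theta^*+Y_i)-I_i(Z_i\theta^*)$.

At $a=P\hat\Delta$, the objective in (2.2) for $\hat G$ and $v=\hat\Delta$ equals $\hat\Delta^\top G\hat\Delta+\sum_iy_i^\top\mathsf D_iy_i$. Its gradient on $\mathcal L$ is the projection of $2\sum_i\pm Z_i^\top\mathsf D_iy_i$. By strong convexity and (1),

$$\hat\Delta^\top\hat G\hat\Delta=\hat\Delta^\top G\hat\Delta+\sum_iy_i^\top\mathsf D_iy_i+O\Big(\sum_im_i^2|y_i|^2\Big).$$

Since $m_i$ is bounded, Young's inequality gives

$$\big|y_i^\top\mathsf D_iy_i-y_i^{0\top}\dot I_i[Y_i^0]y_i^0\big|+m_i^2|y_i|^2\le C\big(|y_i-y_i^0|^2+|Y_i-Y_i^0|^2+|y_i^0|^4+m_i^4\big).$$

Apply (15) and (16) separately to $i\le N$ and to $i>N$. It follows that $\hat\Delta^\top(\hat G-G)\hat\Delta$ is negligible.

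We have shown that $2\hat R$ differs by a negligible variable from

$$\hat\Delta^\top G\hat\Delta-\operatorname{tr}\{G(g^{-1}-g^-)\}+\log\frac{\det(g_{\rm s}+\tilde g_{\rm s})}{\det g_{\rm s}} .$$

Equations (14) and (2.3) now give the bound on the bias.

Finally, put $\zeta=\zeta_{\rm f}-\zeta_{\rm s}=\sum_j\zeta_j$. Since $E|\Delta+\zeta|^2\le C(b+d)$, the Cauchy–Schwarz inequality gives

$$E\big|\hat\Delta^\top G\hat\Delta-(\Delta+\zeta)^\top G(\Delta+\zeta)\big|\le C\{H+\sqrt{(d+b)H}\}.$$

Separating the linear, off-diagonal and diagonal parts of the quadratic form, we obtain

$$\operatorname{Var}\{(\Delta+\zeta)^\top G(\Delta+\zeta)\}\le C\Big[|\Delta|^2+\operatorname{tr}\{(G\operatorname{Cov}\zeta)^2\}+\sum_jE|\zeta_j|^4\Big]\le C(b+d+H).$$

Hence $E|\hat R-E\hat R|\le C\{\mathcal E+\sqrt{(d+b)(1+H)}\}$. Together with the bias bound, this completes the proof. □
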